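# A direct proof of the Euler-Lagrange conditions for Lipschitz delay-differential inclusions with multivalued initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the necessary optimality conditions of Mordukhovich and Wang (2003) for the Bolza problem with a delay-differential inclusion, set-valued initial data, and endpoint constraints. The inclusion is bounded and Lipschitz in the state, and the costs are Lipschitz, the running cost also in a neighborhood of the optimal arc. The proof applies Ekeland's principle once, to the Hilbert norm of the residuals of the cost, the dynamics, and the endpoint constraint. The normalized residuals are the multipliers, and Gronwall's inequality shows that they do not vanish in the limit. No discretization, relaxation, existence theorem for inclusions, or earlier set of necessary conditions in optimal control is used. The argument needs neither relaxation stability nor convexity of the dynamics or the cost, allows measurable time dependence, and also gives the Weierstrass condition.

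**Keywords:** delay-differential inclusions, necessary optimality conditions, Euler-Lagrange inclusion, Ekeland's principle, decoupling.

## 1. Introduction

We consider the following problem (P), in which $a<b$ and $\Delta\ge0$:

$$\text{minimize } J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),x(t-\Delta),\dot x(t),t)\,dt \tag{1}$$

subject to

$$\dot x(t)\in F(x(t),x(t-\Delta),t)\quad\text{a.e. } t\in[a,b], \tag{2}$$

$$x(t)\in C(t)\quad\text{a.e. } t\in[a-\Delta,a), \tag{3}$$

$$(x(a),x(b))\in\Omega\subset\mathbb R^{2n}. \tag{4}$$

An arc $x\colon[a-\Delta,b]\to\mathbb R^n$ is measurable and essentially bounded on $[a-\Delta,a)$ and absolutely continuous on $[a,b]$.

Hamiltonian conditions for delayed inclusions go back to Clarke and Watkins (1986) and Clarke and Wolenski (1996). The extended Euler-Lagrange conditions for (P) are Theorem 5.1 of Mordukhovich and Wang (2003). Their proof follows the method of Mordukhovich (1995). It approximates the optimal arc by discrete trajectories, proves strong convergence of discrete minimizers under relaxation stability, derives discrete multiplier rules, and passes to the limit. Mordukhovich, Wang and Wang (2008) carry this method to infinite dimensions.

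For $\Delta=0$ there are proofs without discretization or relaxation stability, and they cover unbounded inclusions as well; see Ioffe (1997), Vinter and Zheng (1997), Vinter (2000), and Clarke (2005). They proceed in stages. Necessary conditions are first established for an auxiliary variational problem, such as the one in Ioffe and Rockafellar (1996), and the constrained inclusion is then reduced to that problem by a further approximation. Boccia and Vinter (2017) treat nonsmooth delayed control systems with set-valued initial data. They also work in stages, starting from a Filippov-type theorem and a special case whose extra hypotheses are later removed.

The proof given here uses *one* approximation and *one* passage to the limit. We let the point of the graph of $F$ at time $t$ be chosen freely, and we measure in $L^2$ how far its state components are from those obtained by integrating its velocity component. This residual is placed in the same Hilbert norm as the cost and endpoint residuals. Since the state is now a linear function of the variables, expanding a square gives pointwise inequalities at an Ekeland point. These inequalities contain all the optimality conditions, together with the estimate that ensures nontriviality.

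The ingredients have a history. Quadratic decoupling of state and velocity is taken from Clarke (1993). Applying the principle of Ekeland (1974) to a functional that optimality keeps positive is the device of Clarke (1976), and its square-root form is familiar from Li and Yong (1995). The adjoint estimate is a version of the easy half of the coderivative criterion of Mordukhovich (1993). The final weak limit is taken as in Mordukhovich and Wang (2003). The contribution of this paper is the single normalization of all three residuals, which removes the intermediate stages. We have not found this arrangement in the literature.

One hypothesis needs comment. Mordukhovich and Wang state the Lipschitz property of $f$ on a set that need not be a neighborhood of the optimal arc, whereas their proof uses it in neighborhoods. We assume explicitly that $f$ is Lipschitz around the optimal arc. Remark 5.1 shows that their statement is false if this assumption is simply omitted, and says what remains true in that case.

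Section 2 lists the hypotheses and constructs the approximation. Section 3 records two standard facts about limits. Section 4 derives the pointwise inequalities and the adjoint estimate. Section 5 proves the main theorem and deduces that of Mordukhovich and Wang.

Throughout, $\mathbb B$ is the closed Euclidean unit ball, $s_+:=\max\{s,0\}$, and $\|\cdot\|_r$ is the $L^r$ norm. Measurability is in the sense of Lebesgue.

## 2. Decoupled approximations

Write $w=(x,y)\in\mathbb R^{2n}$ and $z=(w,v)\in\mathbb R^{3n}$. Fix an optimal solution $\bar x$ to (P) and put

$$\bar w(t):=(\bar x(t),\bar x(t-\Delta)),\qquad \bar z(t):=(\bar w(t),\dot{\bar x}(t)),\qquad \bar e:=(\bar x(a),\bar x(b)).$$

The following assumptions are in force in Sections 2 and 4.

**(A1)** There are an open set $U$ containing $\bar x(t)$ for all $t\in[a-\Delta,b]$ and constants $L,M$ with these properties. For all $w,w'\in U\times U$ and $t\in[a,b]$, the set $F(w,t)$ is closed, $F(w,\cdot)$ is measurable, and

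$$F(w,t)\subset M\mathbb B,\qquad F(w,t)\subset F(w',t)+L|w-w'|\mathbb B.$$

We write $G(t):=\{(w,v)\mid w\in U\times U,\ v\in F(w,t)\}$.

**(A2)** $C$ is measurable and closed-valued.

**(A3)** Around $\bar e$, the function $\varphi$ is Lipschitz and the set $\Omega$ is locally closed.

**(A4)** There is a constant $\ell$ such that, for a.e. $t$, the function $f(\cdot,t)$ is $\ell$-Lipschitz on $G(t)$ and is Lipschitz, with some constant, around $\bar z(t)$. The function $t\mapsto f(z(t),t)$ is integrable for each measurable selection $z$ of $G$.

To localize the problem, set $\rho(t):=\frac12\min\{1,\operatorname{dist}(\bar x(t);\mathbb R^n\setminus U)\}>0$ and

$$K(t):=\bar x(t)+\rho(t)\mathbb B,\qquad W(t):=K(t)\times K(t-\Delta),$$

$$Z(t):=\{(w,v)\in G(t)\mid w\in W(t)\},\qquad C_0(t):=C(t)\cap K(t).$$

Choose $\rho_0>0$ so small that $\rho_0\le\rho(t)$ on $[a,b]$, the set $\Omega_0:=\Omega\cap(\bar e+\rho_0\mathbb B)$ is compact, and $\varphi$ is Lipschitz on it.

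Outside a null set, $Z(t)$ and $C_0(t)$ are nonempty, compact, and uniformly bounded. Their graphs are product measurable; for $Z$ this holds because $\operatorname{dist}(v;F(w,t))$ is measurable in $t$ and continuous in $(w,v)$. By Castaing's theorem, each of $Z$ and $C_0$ therefore has a countable family of measurable selections that is dense in its value at a.e. $t$ (Rockafellar and Wets, 1998, Theorems 14.5 and 14.8).

Let $X$ be the set of triples $u=(z,c,e)$, where $z=(w,v)$ is a measurable selection of $Z$ on $[a,b]$, $c$ is a measurable selection of $C_0$ on $[a-\Delta,a)$, and $e=(e^0,e^1)\in\Omega_0$. It is complete in the metric

$$d(u,u'):=\|z-z'\|_1+\|c-c'\|_1+|e-e'|,$$

and it contains $\bar u:=(\bar z,\bar x|_{[a-\Delta,a)},\bar e)$. Each $u\in X$ determines an arc

$$x_u(t):=c(t)\ \text{ on }[a-\Delta,a),\qquad x_u(t):=e^0+\int_a^t v(s)\,ds\ \text{ on }[a,b],$$

and three *residuals*

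$$I_u:=\varphi(e)+\int_a^b f(z(t),t)\,dt-J[\bar x],$$

$$R_u(t):=(x_u(t),x_u(t-\Delta))-w(t),\qquad S_u:=x_u(b)-e^1.$$

On $[a,b]$ we have $|x_u-x_{u'}|\le d(u,u')$. Together with (A3) and (A4), this gives a constant $\Gamma$ such that

$$|I_u-I_{u'}|^2+\|R_u-R_{u'}\|_2^2+|S_u-S_{u'}|^2\le\Gamma\big(d(u,u')^2+\|w-w'\|_2^2+\|c-c'\|_2^2\big). \tag{5}$$

For integers $k>1/\rho_0$ define

$$\Phi_k(u):=\Big((I_u+k^{-2})_+^2+\|R_u\|_2^2+|S_u|^2\Big)^{1/2}.$$

**PROPOSITION 2.1** *For each $k>1/\rho_0$ there is $u_k=(z_k,c_k,e_k)\in X$ such that $m_k:=\Phi_k(u_k)>0$, $d(u_k,\bar u)\le1/k$, and*

$$\Phi_k(u)\ge m_k-\tfrac1k\,d(u,u_k)\quad\text{for all }u\in X. \tag{6}$$

*Proof.* The function $\Phi_k\ge0$ is continuous by (5) and the uniform boundedness of the selections, and $\Phi_k(\bar u)=k^{-2}$. Ekeland's principle gives $u_k$ satisfying $d(u_k,\bar u)\le1/k$ and (6). If $m_k$ were zero, then $R_{u_k}=0$ and $S_{u_k}=0$ would make $x_{u_k}$ feasible for (P), with $J[x_{u_k}]-J[\bar x]=I_{u_k}\le-k^{-2}$. This contradicts optimality. ■

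This is the only use of optimality, and it involves only arcs with values in $U$.

## 3. Tools of generalized differentiation

A vector $\xi$ is a regular normal to $S\subset\mathbb R^m$ at $z_0\in S$ if $\langle\xi,z-z_0\rangle\le o(|z-z_0|)$ for $z\in S$. The *limiting normal cone* $N(z_0;S)$ consists of the limits of regular normals at points of $S$ tending to $z_0$. The *limiting subdifferential* $\partial\psi(z_0)$ is the set of $\xi$ such that $(\xi,-1)\in N((z_0,\psi(z_0));\operatorname{epi}\psi)$.

We use the following textbook facts in finite dimensions (Rockafellar and Wets, 1998, Chapters 6 and 8–10).

- The map $N(\cdot;S)$ has closed graph relative to $S$. For convex $S$ it is the normal cone of convex analysis.
- If $\psi$ is Lipschitz around a point, then near that point $\partial\psi$ has closed graph and nonempty, uniformly bounded values, and $\partial(\lambda\psi)=\lambda\partial\psi$ for $\lambda\ge0$. For convex $\psi$ it is the subdifferential of convex analysis.
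- If $z_0$ locally minimizes a finite sum of locally Lipschitz functions $\psi_i$ over a locally closed set $S$, then $0\in\sum_i\partial\psi_i(z_0)+N(z_0;S)$.

**PROPOSITION 3.1** *Let $S$ be locally closed and $\psi$ Lipschitz around $z_0\in S$. Let $S\ni z_k\to z_0$, $\xi_k\to\xi$, $0\le\lambda_k\to\lambda$, $0\le\varepsilon_k\to0$, and $\kappa_k\ge0$. Suppose that*

$$\langle\xi_k,z-z_k\rangle\le\lambda_k[\psi(z)-\psi(z_k)]+\varepsilon_k|z-z_k|+\kappa_k|z-z_k|^2$$

*for all $z\in S$ in a fixed neighborhood of $z_0$. Then $\xi\in\lambda\partial\psi(z_0)+N(z_0;S)$.*

*Proof.* For large $k$, the point $z_k$ locally minimizes over $S$ the right-hand side minus the left-hand side. Hence $\xi_k\in\lambda_k\eta_k+\varepsilon_k\mathbb B+N(z_k;S)$ for some $\eta_k\in\partial\psi(z_k)$. Pass to the limit along a convergent subsequence of the bounded sequence $\eta_k$. ■

**PROPOSITION 3.2** *Let $g_k$ be bounded in $L^\infty$ on a bounded interval and converge weakly in $L^2$ to $g$. Then $g(t)\in\operatorname{co}D(t)$ for a.e. $t$, where $D(t)$ is the set of cluster points of the sequence $g_k(t)$.*

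*Proof.* For a.e. $t$, the sets $D(t)$ and $\operatorname{co}D(t)$ are nonempty and compact, and $\operatorname{dist}(g_k(t);\operatorname{co}D(t))\to0$. By Mazur's theorem, there are convex combinations of the tails $\{g_j\mid j\ge k\}$ that converge to $g$ a.e. as $k\to\infty$. The distance to a convex set is a convex function, so $\operatorname{dist}(g(t);\operatorname{co}D(t))=0$ a.e. ■

## 4. Necessary conditions for the decoupled problems

Write $z_k=(w_k,v_k)$ and $x_k:=x_{u_k}$. The multipliers are the normalized residuals

$$\lambda_k:=\frac{(I_{u_k}+k^{-2})_+}{m_k},\qquad g_k=(\alpha_k,\beta_k):=\frac{R_{u_k}}{m_k},\qquad\gamma_k:=\frac{S_{u_k}}{m_k},$$

so that

$$\lambda_k^2+\|g_k\|_2^2+|\gamma_k|^2=1. \tag{7}$$

Extend $\beta_k$ by zero to the right of $b$, and define

$$p_k(t):=-\gamma_k-\int_t^b\alpha_k(s)\,ds,\qquad q_k(t):=-\int_t^b\beta_k(s+\Delta)\,ds \tag{8}$$

on $[a,b]$ and $[a-\Delta,b]$, respectively. Put $P_k:=p_k+q_k$ on $[a,b]$. Then $(\dot p_k(t),\dot q_k(t-\Delta))=g_k(t)$ a.e., $q_k=0$ on $[b-\Delta,b]$, and $P_k(b)=p_k(b)=-\gamma_k$.

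**THEOREM 4.1** *Assume (A1)–(A4), and let $\kappa_k:=\Gamma/(2m_k)$. For a.e. $t\in[a,b]$ and all $z=(w,v)\in Z(t)$,*

$$\big\langle(g_k(t),P_k(t)),z-z_k(t)\big\rangle\le\lambda_k[f(z,t)-f(z_k(t),t)]+\tfrac1k|z-z_k(t)|+\kappa_k|w-w_k(t)|^2. \tag{9}$$

*For a.e. $t\in[a-\Delta,a)$ and all $c\in C_0(t)$,*

$$\langle-\dot q_k(t),c-c_k(t)\rangle\le\tfrac1k|c-c_k(t)|+\kappa_k|c-c_k(t)|^2. \tag{10}$$

*For all $e\in\Omega_0$,*

$$\big\langle(P_k(a),-p_k(b)),e-e_k\big\rangle\le\lambda_k[\varphi(e)-\varphi(e_k)]+\tfrac1k|e-e_k|+\kappa_k|e-e_k|^2. \tag{11}$$

*Proof.* Take $u\in X$. Let $\delta$ denote the value of a quantity at $u$ minus its value at $u_k$, and abbreviate $d:=d(u,u_k)$. Use (6), expand the squares in $\Phi_k(u)^2$ with the help of $(s+h)_+^2\le(s_++h)^2$, and apply (5). This gives

$$\begin{aligned}-\frac dk\le\Phi_k(u)-m_k&\le\frac{\Phi_k(u)^2-m_k^2}{2m_k}\\&\le\lambda_k\,\delta I+\int_a^b\langle g_k,\delta R\rangle\,dt+\langle\gamma_k,\delta S\rangle+\kappa_k\big(d^2+\|\delta w\|_2^2+\|\delta c\|_2^2\big).\end{aligned}\tag{12}$$

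Shifting the delayed term and integrating by parts, we find

$$\begin{aligned}\int_a^b\langle g_k,\delta R\rangle\,dt+\langle\gamma_k,\delta S\rangle
&=\int_{a-\Delta}^a\langle\dot q_k,\delta c\rangle\,dt+\int_a^b\big(\langle\dot P_k,\delta x\rangle-\langle g_k,\delta w\rangle\big)\,dt+\langle\gamma_k,\delta x(b)-\delta e^1\rangle\\
&=\int_{a-\Delta}^a\langle\dot q_k,\delta c\rangle\,dt-\int_a^b\langle(g_k,P_k),\delta z\rangle\,dt-\big\langle(P_k(a),-p_k(b)),\delta e\big\rangle.\end{aligned}$$

Insert this in (12) and vary one component of $u$ at a time. Varying $e$ gives (11).

Next vary $z$. Let $H(z,t)$ be the right-hand side of (9) minus its left-hand side, so that $H(z_k(t),t)=0$. For every measurable selection $z$ of $Z$ we obtain

$$\int_a^bH(z(t),t)\,dt\ge-\kappa_k\|z-z_k\|_1^2.$$

Let $\zeta$ belong to the countable dense family of selections of $Z$. Take $z=\zeta$ on $[t,t+h]$ and $z=z_k$ elsewhere. The right-hand side is then $O(h^2)$. Dividing by $h$ and letting $h\downarrow0$ gives $H(\zeta(t),t)\ge0$ at a.e. $t$, by Lebesgue's differentiation theorem. The family is countable and dense, and $H(\cdot,t)$ is continuous on $Z(t)$, so (9) follows. The same variation of $c$ gives (10). ■

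The next estimate controls the infinite-dimensional multiplier $g_k$ by the finite-dimensional ones.

**COROLLARY 4.1** *Assume (A1)–(A4), and let $\Lambda:=(1+L)(1+\ell)e^{2L(b-a)}$. Then*

$$\|g_k\|_\infty\le\Lambda\big(\lambda_k+|\gamma_k|+\tfrac1k\big). \tag{13}$$

*Proof.* We have $c_k(t)\in K(t)$ a.e. on $[a-\Delta,a)$ and $|x_k-\bar x|\le1/k<\rho_0$ on $[a,b]$. Hence, for a.e. $t$, the convex set $W(t)$ contains both $w_k(t)$ and

$$(x_k(t),x_k(t-\Delta))=w_k(t)+m_kg_k(t).$$

Fix such a $t$ at which (9) holds, and omit it from the notation. For $0<\theta\le m_k$, the point $w:=w_k+\theta g_k$ lies in $W(t)$. By (A1) there is $v\in F(w,t)$ with $|v-v_k|\le L\theta|g_k|$. Substituting $z=(w,v)$ in (9) gives

$$\theta|g_k|^2-L\theta|g_k||P_k|\le\big(\ell\lambda_k+\tfrac1k\big)(1+L)\theta|g_k|+\kappa_k\theta^2|g_k|^2.$$

Divide by $\theta$ and let $\theta\downarrow0$. It follows that

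$$|g_k(t)|\le L|P_k(t)|+(1+L)\big(\ell\lambda_k+\tfrac1k\big)\quad\text{a.e. }t\in[a,b].$$

By (8), $|P_k(t)|\le|\gamma_k|+2\int_t^b|g_k(s)|\,ds$. Gronwall's inequality, applied backward from $b$, now yields (13). ■

## 5. Optimality conditions for delay-differential inclusions

Below, $\partial f$ is taken with respect to $z=(x,y,v)$.

**THEOREM 5.1** *Let $\bar x$ be an optimal solution to (P), and assume (A1)–(A4). Then there are $\lambda\ge0$ and Lipschitz functions $p\colon[a,b]\to\mathbb R^n$ and $q\colon[a-\Delta,b]\to\mathbb R^n$ such that*

$$(\dot p(t),\dot q(t-\Delta))\in\operatorname{co}\big\{\xi\in\mathbb R^{2n}\ \big|\ (\xi,p(t)+q(t))\in\lambda\partial f(\bar z(t),t)+N(\bar z(t);\operatorname{gph}F(\cdot,t))\big\} \tag{14}$$

*for a.e. $t\in[a,b]$, and*

$$-\dot q(t)\in\operatorname{co}N(\bar x(t);C(t))\quad\text{a.e. }t\in[a-\Delta,a), \tag{15}$$

$$(p(a)+q(a),-p(b))\in\lambda\partial\varphi(\bar e)+N(\bar e;\Omega), \tag{16}$$

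$$q(t)=0\quad\text{for }t\in[b-\Delta,b], \tag{17}$$

$$\lambda+|p(b)|>0. \tag{18}$$

*Moreover, for a.e. $t\in[a,b]$ and all $v\in F(\bar w(t),t)$,*

$$\langle p(t)+q(t),v-\dot{\bar x}(t)\rangle\le\lambda[f(\bar w(t),v,t)-f(\bar z(t),t)]. \tag{19}$$

*If $C(t)$ is convex for a.e. $t$, then (15) is equivalent to*

$$\langle\dot q(t),\bar x(t)\rangle=\min_{c\in C(t)}\langle\dot q(t),c\rangle\quad\text{a.e. }t\in[a-\Delta,a). \tag{20}$$

*Proof.* By (7) and (13), the sequence $g_k$ is bounded in $L^\infty$. Also $u_k\to\bar u$ in $X$. Along a subsequence, therefore,

$$\lambda_k\to\lambda,\quad\gamma_k\to\gamma,\quad g_k\to g\text{ weakly in }L^2,\quad z_k\to\bar z\text{ a.e.},\quad c_k\to\bar x\text{ a.e.},\quad e_k\to\bar e,$$

with $g\in L^\infty$. Define $p$ and $q$ by (8) with $(g,\gamma)$ in place of $(g_k,\gamma_k)$, and put $P:=p+q$. These functions are Lipschitz, $p_k\to p$ and $q_k\to q$ pointwise, and (17) holds. From (7) and (13),

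$$1\le\lambda_k+|\gamma_k|+\Lambda\sqrt{b-a}\,\big(\lambda_k+|\gamma_k|+\tfrac1k\big).$$

Since $p(b)=-\gamma$, this gives (18) in the limit.

Near $\bar e$ the set $\Omega_0$ coincides with $\Omega$. Proposition 3.1, applied to (11), thus gives (16).

For a.e. $t$, the set $Z(t)$ coincides with $\operatorname{gph}F(\cdot,t)$ near $\bar z(t)$. Let $\xi$ be a cluster point of $g_k(t)$. Applying Proposition 3.1 to (9) along a subsequence with $g_k(t)\to\xi$, we get

$$(\xi,P(t))\in\lambda\partial f(\bar z(t),t)+N(\bar z(t);\operatorname{gph}F(\cdot,t)).$$

Since $(\dot p(t),\dot q(t-\Delta))=g(t)$, Proposition 3.2 gives (14).

In the same way, (10) and Proposition 3.1 with $\psi=0$ show that, for a.e. $t\in[a-\Delta,a)$, every cluster point of $-\dot q_k(t)=-\beta_k(t+\Delta)$ lies in $N(\bar x(t);C(t))$. Proposition 3.2 gives (15). For convex $C(t)$, this is (20) by the definition of the normal cone of convex analysis.

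Finally, fix $t$ at which $z_k(t)\to\bar z(t)$ and (9) holds for all $k$. Given $v\in F(\bar w(t),t)$, use (A1) to choose $v_k'\in F(w_k(t),t)$ with $v_k'\to v$. Put $z=(w_k(t),v_k')$ in (9). The term containing $\kappa_k$ vanishes, and the limit is (19). ■

We now deduce the theorem of Mordukhovich and Wang (2003). Its hypotheses, labeled there (H1)–(H3), (H4'), (H5'), and (H6), include the following:

- (A1), with $F(w,\cdot)$ Hausdorff continuous a.e. instead of measurable, and (A3).
- $C$ is bounded and Hausdorff continuous a.e., its values are closed, and they are convex a.e.
- $f$ is bounded on $U\times U\times M\mathbb B\times[a,b]$, and $f(z,\cdot)$ is continuous a.e. for each $z\in U\times U\times M\mathbb B$.
- For some $\mu>0$, the function $f(\cdot,t)$ is $\ell$-Lipschitz on $A_\mu(t):=\bigcup\{G(s)\mid s\in(t-\mu,t]\cap[a,b]\}$.

They also assume relaxation stability and, for a.e. $t\in[a,a+\Delta]$, linearity of $F$ in $y$ and convexity of $f$ in $(y,v)$. None of these three assumptions is needed below.

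Their Euler-Lagrange inclusion is (14) with extended objects $\widetilde N$ and $\widetilde\partial$ in place of $N$ and $\partial$. These are defined as in Section 3, except that the time may also vary in the limit of regular normals. Keeping the time constant shows that $N\subset\widetilde N$ and $\partial f\subset\widetilde\partial f$.

**COROLLARY 5.1** (Mordukhovich and Wang, 2003, Theorem 5.1) *Let $\bar x$ be an optimal solution to (P) under the four hypotheses just listed, with $f(\cdot,t)$ Lipschitz around $\bar z(t)$ for a.e. $t$. Then there are $\lambda\ge0$ and absolutely continuous $p$ and $q$ satisfying (16)–(18), (20), and the inclusion (14) with $\widetilde\partial f$ and $\widetilde N$ in place of $\partial f$ and $N$.*

*Proof.* Continuity a.e. implies measurability. So the only point to check in (A1)–(A4) is the measurability of $f(z(t),t)$ for a measurable selection $z$ of $G$.

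For each rational $s\in[a,b]$ choose a countable dense subset $E_s$ of $G(s)$. Let $E(t)\subset A_\mu(t)$ be the union of the sets $E_s$ with $s\in(t-\mu,t]$. By the continuity of $F$ in time, $G(t)$ lies in the closure of $E(t)$ for a.e. $t$. For such $t$, the Lipschitz property on $A_\mu(t)$ shows that $f(\cdot,t)$ agrees on $G(t)$ with

$$f^\circ(z,t):=\inf_{\zeta\in E(t)}\{f(\zeta,t)+\ell|z-\zeta|\}. \tag{21}$$

The function $f^\circ(z(t),t)$ is a countable infimum of measurable functions, hence measurable. Theorem 5.1 applies, and (14) implies its extended version. ■

**REMARK 5.1** The Lipschitz property around $\bar z(t)$ cannot simply be omitted from Corollary 5.1. Take

$$n=1,\quad[a,b]=[0,2],\quad\Delta=1,\quad F\equiv\{0\},\quad C\equiv\{0\},\quad\varphi=0,\quad\Omega=\mathbb R^2.$$

Let $f=0$ for $t\le1$ and $f=-\sqrt{|v|}$ for $t>1$. The arc $\bar x=0$ is optimal. Since $f=0$ on $A_\mu(t)$, all the hypotheses of Mordukhovich and Wang hold when read literally. However, $\widetilde\partial f(\bar z(t),t)=\emptyset$ for $t>1$, so the Euler-Lagrange inclusion fails for $\lambda>0$. For $\lambda=0$, condition (16) gives $p(b)=0$, contrary to (18).

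The obstruction comes only from values of $f$ off the graph of $F$, which do not affect the problem. For a.e. $t$, the function $f^\circ(\cdot,t)$ in (21) is $\ell$-Lipschitz on all of $\mathbb R^{3n}$ and equals $f(\cdot,t)$ on $G(t)$. Hence, under the four listed hypotheses alone, all the conclusions of Theorem 5.1 hold with $f^\circ$ in place of $f$.
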